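\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algcompatible}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf{1}}
\newcommand{\x}{{\bm x}}
\newcommand{\w}{{\bm w}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\begin{center}
{\Large Near-optimal sample complexity of\\ distributionally robust level-set estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An expensive black-box function $f$ often takes a design variable $\x\in\mathcal X$ and an environmental variable $\w\in\Omega$ whose distribution is only known to lie in a candidate set.
A design is reliable if $f(\x,\w)>h$ has probability above $\alpha$ under every candidate.
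For a centered Gaussian process prior, Inatsu, Iwazaki and Takeuchi (2021) proved that the reliable designs can be found with tolerance $\xi$ and error probability $\delta$.
Their bound on the number of evaluations is at least of order $\kappa_T|\mathcal X|^2|\Omega|^2/(\xi^4\delta^2)$, where $\kappa_T$ is the maximum information gain.
We show that, for every kernel and every candidate set, order $|\mathcal X|^2\delta^{-2}\min\{|\Omega|^2,|\Omega|^{3/2}/|h|\}\log|\Omega|$ evaluations identify the reliable set \emph{exactly}.
For optimal transport balls, a tolerance $\xi$ adds a third term $|\Omega|/\xi$ to the minimum, up to logarithms.
We prove a lower bound that matches all three terms up to powers of $\log|\Omega|$ and already holds for Wasserstein balls on the line.
Thus the optimal exponent of $|\Omega|$ for exact identification is $3/2$ at every nonzero threshold and $2$ at threshold zero.
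\end{abstract}

\section{Introduction}
A manufacturer chooses the design of a product, but not the conditions in which it will be used.
In a laboratory or a simulator both can be set freely, although each trial is costly and noisy.
It is therefore useful to know how many trials are needed to decide which designs will work reliably.

Let $f(\x,\w)$ be the performance of a design $\x\in\mathcal X$ in an environment $\w\in\Omega$, and let $h$ be the required performance.
The probability of $f(\x,\w)>h$ over a random $\w$ is the probability threshold robustness (PTR) measure \cite{beyer}.
When the distribution of $\w$ is only known to belong to a set $\mathcal A$, Inatsu, Iwazaki and Takeuchi \cite{iit} proposed the distributionally robust PTR (DRPTR) measure
$$
F(\x)=\inf_{p\in\mathcal A}\sum_{\w\in\Omega}\1[f(\x,\w)>h]\,p(\w),
$$
and posed the level-set estimation (LSE) problem of finding $H=\{\x\mid F(\x)>\alpha\}$.

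Write $n=|\mathcal X|$ and $m=|\Omega|$.
Suppose that $f$ is a centered Gaussian process (GP) with variances at least $\sigma_0^2$, observed with noise variance $\sigma^2$.
The main result of \cite{iit} (Theorems 4.1--4.3 there) gives misclassification loss at most $\xi$ with probability $1-\delta$ within $T$ evaluations.
Among other conditions, $T$ must satisfy
\begin{equation}\label{eq:old}
T>256\,C_1\beta'_T\,\kappa_T\,\frac{n^2m^2}{\sigma_0^2\,\xi^4\delta^2}.
\end{equation}
Here $\kappa_T$ is the maximum information gain, $C_1=2/\log(1+\sigma^{-2})\ge2\sigma^2$ and $\beta'_T=2\log(nm\pi^2T^2/(3\delta))$.

In this study, we replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
\frac{\sigma^2n^2m}{\sigma_0^2\delta^2}\,\Lambda_\ast,\qquad
\Lambda_\ast=\min\Big\{m,\ \frac{\sigma_0\sqrt m}{|h|},\ \frac1\xi\Big\},
\end{equation}
up to powers of $\log m$ and an additive term $nm$, and we prove a matching lower bound. We use the convention $1/0=\infty$.
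The first two terms of $\Lambda_\ast$ are available for every $\mathcal A$, and the third for optimal transport balls.

The upper bound rests on two observations.
First, only environments whose value is close to $h$ need accurate measurement.
Second, multiplying a centered Gaussian vector in $\mathbb R^m$ by $1+o(m^{-1/2})$ barely changes its law, and this multiplication is equivalent to moving a nonzero threshold.
The label of a design is therefore unlikely to be sensitive to $h$, whatever $\mathcal A$ is.

\subsection{Related work}
GP-based methods for LSE include \cite{bryan,gotovos,zanette}.
For a known distribution of $\w$, Iwazaki et al.\ \cite{iwazaki} gave a termination bound for LSE of the PTR measure, of order at least $\kappa_Tn^2/(\xi^5\delta^2)$.
Classification bandits \cite{hayashi} correspond to a single design and a uniform distribution.
The closest work is \cite{iit}, from which we take the problem, the loss, and the idea of bounding $F$ through bounds on the indicators.
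Its extension to chance-constrained optimization \cite{drcc} resolves the constraint function to the same precision, of order $\xi^2\delta/(nm)$, and \cite{rrgp} studies regret in the maximization of robustness measures.
We know of no earlier improvement of \eqref{eq:old} and no earlier lower bound for this problem.

Several of our tools come from other settings.
Discarding classified points is standard in LSE \cite{gotovos}.
Refining only the values near a threshold is the basis of adaptive nested simulation \cite{broadie,giles}.
For Bayesian best-arm identification, Jang et al.\ \cite{jang} stop an elimination rule at a gap determined by the prior, and show that the expected cost is of order $1/\delta$ up to a logarithm; see also \cite{shape}.
Our algorithm follows this pattern, with confidence levels modeled on Lai's sequential tests \cite{lai}.

Anti-concentration bounds are known for Gaussian maxima \cite{nazarov,cck}, order statistics \cite{kozbur} and min-max statistics \cite{peccati}.
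The last two grow linearly with the rank of the statistic and with the number of maxima, respectively, so they do not give the factor $\sqrt m$ for general $\mathcal A$.
We use a dilation argument of the kind that appears in the study of Gaussian perimeter \cite{nazarov}.
Our lower bounds apply standard changes of measure \cite{kaufmann,jang} to new instances.

\subsection{Contributions}
Our results are as follows:
\begin{itemize}
\item We give a method that recovers $H$ exactly for every kernel and every $\mathcal A$. Its bound contains neither $\kappa_T$ nor $\xi$, and grows as $m^{3/2}\log m$ when $h\ne0$.
\item For optimal transport balls, including $L1$ and Wasserstein balls, the same method attains \eqref{eq:new}. It also satisfies a bound in terms of $\kappa_T$ that is never worse than \eqref{eq:old}.
\item We prove that \eqref{eq:new} is necessary, up to powers of $\log m$, for some Wasserstein ball and some kernel.
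\item We show that the term $1/\xi$ does not extend to general $\mathcal A$. At $h=0$, order $n^2m^2/\delta^2$ evaluations can be necessary even with a constant tolerance.
\end{itemize}

\section{Preliminary}
The sets $\mathcal X$ and $\Omega$ are finite, and $h\in\mathbb R$, $\alpha\in(0,1)$ and $\xi\in[0,1)$ are given.
An evaluation at a chosen pair $(\x,\w)$ returns $f(\x,\w)$ plus independent $\mathcal N(0,\sigma^2)$ noise.
We allow $\mathcal A$ to be any nonempty set of distributions on $\Omega$.
In \cite{iit}, $\mathcal A$ is a ball around a reference $p^\ast$ for an arbitrary metric.
The two settings agree: put distinct distributions at distance $1$ if both lie in $\mathcal A$, and at distance $2$ otherwise.

For $S\subset\Omega$ and $y\in\mathbb R$, let
$$
\Psi(S)=\inf_{p\in\mathcal A}p(\Omega\setminus S),\qquad F(\x;y)=\Psi(\{\w\mid f(\x,\w)\le y\}).
$$
These are nonincreasing in $S$ and $y$, and $F(\x)=F(\x;h)$.
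For a given $\x$, we say that $\w$ \emph{fails} if $f(\x,\w)\le h$ and \emph{passes} otherwise.
The standard normal density and distribution function are $\phi$ and $\Phi$.

\paragraph{Gaussian process}
As in \cite{iit}, $f\sim\mathcal{GP}(0,k)$ with a known kernel, and all prior variances are at least $\sigma_0^2>0$.
Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance functions after $t$ evaluations.
We use two standard facts.
Given the data at a bounded stopping time $t$ of an adaptive method, $f(\x,\w)$ has law $\mathcal N(\mu_t(\x,\w),\sigma_t^2(\x,\w))$.
Also, a point that has been evaluated $i$ times has posterior variance at most $\sigma^2/i$.

\section{Proposed method}
The method treats the designs one at a time.
For each design it runs stages $j=0,\ldots,J$, halving the target posterior standard deviation at each stage.
The number $J$ is chosen in Section \ref{sec:comp}.

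\subsection{Credible interval and LSE}
In stage $j$, the credible interval of $f(\x,\w)$ has endpoints
$$
l_t(\x,\w)=\mu_t(\x,\w)-\beta_j^{1/2}\sigma_t(\x,\w),\qquad
u_t(\x,\w)=\mu_t(\x,\w)+\beta_j^{1/2}\sigma_t(\x,\w),
$$
where $\beta_j=2\log(4^{J-j+1}m)$. We write $\beta=\beta_J=2\log(4m)$.
For the current design we keep a set $A$ of \emph{active} environments and a set $B$ of environments declared to fail.
The others have been declared to pass.
If all declarations are correct, then $\Psi(A\cup B)\le F(\x)\le\Psi(B)$.
We accept $\x$ if $\Psi(A\cup B)>\alpha-\xi$, and otherwise reject it if $\Psi(B)\le\alpha+\xi$.

\subsection{Acquisition function}
In place of the expected classification improvement used in \cite{iit}, we use uncertainty sampling on the active set.
\begin{definition}[Acquisition function]
For the current design $\x$, the next environment is a maximizer of $a_t(\w)=\sigma_t(\x,\w)\1[\w\in A]$.
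\end{definition}
Algorithm \ref{alg:1} describes the whole procedure.

\begin{algorithm}[t]
\caption{Staged elimination for distributionally robust LSE}\label{alg:1}
\begin{algorithmic}
\REQUIRE Kernel $k$, candidate set $\mathcal A$, parameters $h,\alpha,\xi,\sigma,\sigma_0,J$
\STATE $\hat H\leftarrow\emptyset$, $t\leftarrow0$
\FOR{$\x\in\mathcal X$}
\STATE $A\leftarrow\Omega$, $B\leftarrow\emptyset$
\FOR{$j=0,\ldots,J$}
\WHILE{$\max_{\w}a_t(\w)>2^{-j}\sigma_0$}
\STATE Evaluate $f(\x,\w)$ at a maximizer $\w$ of $a_t$, update the GP, and set $t\leftarrow t+1$
\ENDWHILE
\STATE Move each $\w\in A$ with $u_t(\x,\w)\le h$ from $A$ to $B$
\STATE Delete from $A$ each $\w$ with $l_t(\x,\w)>h$
\STATE If $\Psi(A\cup B)>\alpha-\xi$, add $\x$ to $\hat H$ and go to the next design
\STATE If $\Psi(B)\le\alpha+\xi$, go to the next design
\ENDFOR
\ENDFOR
\ENSURE $\hat H$ and $\hat L=\mathcal X\setminus\hat H$
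\end{algorithmic}
\end{algorithm}

\subsection{Computational techniques}\label{sec:comp}
Algorithm \ref{alg:1} solves at most $2n(J+1)$ optimization problems over $\mathcal A$.
The required $J$ depends on how likely a small change of the threshold is to change a label.
\begin{definition}[Boundary constant]
For $s>0$, consider the event
$$
\mathcal E_s(\x)=\{F(\x;h-s)>\alpha+\xi\ \text{ and }\ F(\x;h+s)\le\alpha-\xi\}.
$$
A number $\Lambda\ge1$ is a \emph{boundary constant} if $\PP(\mathcal E_s(\x))\le\Lambda s/\sigma_0$ for all $\x\in\mathcal X$ and $s>0$.
\end{definition}
Given a boundary constant and $\delta\in(0,1)$, we set
\begin{equation}\label{eq:J}
J=\lceil\log_2(16\beta^{1/2}n\Lambda/\delta)\rceil.
\end{equation}
The next three lemmas give boundary constants in closed form. Any value below $1$ is to be replaced by $1$.

\begin{lemma}\label{lem:general}
For every kernel, every $\mathcal A$ and every $\xi\ge0$, the number $\Lambda=\min\{m,\,2\sigma_0\sqrt m/|h|\}$ is a boundary constant.
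\end{lemma}

A \emph{transport ball} is a set $\mathcal A=\{p\mid d(p,p^\ast)<\epsilon\}$, where $d(p,p^\ast)$ is the minimum of $\EE[c(\w,\w')]$ over couplings of $\w\sim p^\ast$ and $\w'\sim p$.
The cost $c:\Omega^2\to[0,\infty)$ is only required to satisfy $c(\w,\w)=0$.
The cost $2\cdot\1[\w\ne\w']$ gives the $L1$ ball, and $\|\w-\w'\|^q$ gives a $q$-Wasserstein ball.

\begin{lemma}\label{lem:transport}
For every kernel, every transport ball and every $\xi>0$, the number $\Lambda=2\xi^{-1}(2+\sqrt{2\log m})(1+\log(1/\xi))$ is a boundary constant.
\end{lemma}

\begin{lemma}\label{lem:rkhs}
Suppose that, for each $\x$, the reproducing kernel Hilbert space of $k$ contains a function $g$ of norm at most $R$ with $g(\x,\w)\ge1$ for all $\w$.
Then $\Lambda=R\sigma_0$ is a boundary constant for every $\mathcal A$ and every $\xi\ge0$.
\end{lemma}
If $0<k_{\min}\le k\le1$, a kernel section divided by $k_{\min}$ gives $R=1/k_{\min}$.
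Hence, for a Gaussian or Mat\'ern kernel on a fixed bounded region, $R$ does not depend on the grid.

\section{Theoretical analysis}
We state one theorem on accuracy, two on convergence and two lower bounds. The proofs are in the Appendix.
Following \cite{iit}, the loss $e_\alpha(\x)$ is $\max\{0,F(\x)-\alpha\}$ for $\x\in\hat L$ and $\max\{0,\alpha-F(\x)\}$ for $\x\in\hat H$.
A method is \emph{$(\xi,\delta)$-accurate} if $\PP(\max_{\x}e_\alpha(\x)\le\xi)\ge1-\delta$, where the probability includes the draw of $f$.

\begin{theorem}\label{thm:acc}
Let $\Lambda$ be a boundary constant, and run Algorithm \ref{alg:1} with \eqref{eq:J}.
With probability at least $1-\delta/2$, we have $F>\alpha-\xi$ on $\hat H$ and $F\le\alpha+\xi$ on $\hat L$.
On this event $\max_{\x}e_\alpha(\x)\le\xi$, and $\hat H=H$ if $\xi=0$.
\end{theorem}

Let $\tau$ be the number of evaluations made by the algorithm.

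\begin{theorem}\label{thm:conv}
In the setting of Theorem \ref{thm:acc},
$$
\EE[\tau]\le nm+1024\log(4m)\,\frac{\sigma^2n^2m\Lambda}{\sigma_0^2\,\delta}.
$$
If the algorithm is cut off so that it makes at most
$$
T=nm+2048\log(4m)\,\frac{\sigma^2n^2m\Lambda}{\sigma_0^2\,\delta^2}
$$
evaluations, then the conclusion of Theorem \ref{thm:acc} holds with probability at least $1-\delta$.
\end{theorem}

Lemmas \ref{lem:general} and \ref{lem:transport} turn this into \eqref{eq:new}.
The second lemma is needed only when $\xi\ge1/m$, so all logarithmic factors are powers of $\log m$.

The algorithm also benefits from a small information gain.
Let $\kappa_T$ be the largest mutual information between $f$ and $T$ noisy evaluations at fixed, possibly repeated, points.

\begin{theorem}\label{thm:kappa}
In the setting of Theorem \ref{thm:acc}, assume also that the prior variances are at most $1$.
Then $\tau<T$ surely for every positive integer $T$ with
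$$
T\ge2048\log(4m)\,C_1\kappa_T\,\frac{n^2\Lambda^2}{\sigma_0^2\delta^2}.
$$
\end{theorem}

The lower bounds apply to all adaptive, possibly randomized, methods that know $k$ and $\mathcal A$.

\begin{theorem}\label{thm:lower}
For $\alpha\in(0,1)$ and $h_0\ge1$, there is a constant $c>0$, depending only on $\alpha$ and $h_0$, with the following property.
Let $n\ge1$, $m\ge16$, $|h|\le h_0\sigma_0$, $0\le\xi\le c$ and $0<\delta\le c\min\{1,n/\log m\}$.
Then there are a set $\Omega\subset\mathbb R$ of $m$ points, a $1$-Wasserstein ball $\mathcal A$ and a centered GP with variances in $[\sigma_0^2,18\sigma_0^2]$ for which every $(\xi,\delta)$-accurate method with at most $T$ evaluations has
$$
T\ge\frac{c}{(\log m)^{5/2}}\,\frac{\sigma^2n^2m\Lambda_\ast}{\sigma_0^2\delta^2}.
$$
\end{theorem}

With $\sigma_0^2=1/18$, these instances meet the normalization $k\le1$ of \cite{iit}, and any given $h$ is covered by a suitable $h_0$.

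\begin{theorem}\label{thm:lower0}
Let $h=0$, $\alpha=1/4$, $\xi<1/4$ and $\delta\le1/20$, and let $m\ge3$ be odd.
There are a convex set $\mathcal A$ and a centered GP with all variances equal to $\sigma_0^2$ for which every $(\xi,\delta)$-accurate method with at most $T$ evaluations has
$T\ge\sigma^2n^2m^2/(6400\,\sigma_0^2\delta^2)$.
\end{theorem}

A $(\xi,\delta)$-accurate method remains $(\xi,2\delta)$-accurate when cut off after $\EE[\tau]/\delta$ evaluations, by Markov's inequality.
Applying the two theorems with $2\delta$ therefore gives lower bounds on $\EE[\tau]$ of the same form, with $\delta$ in place of $\delta^2$.

\section{Comparison of the bounds}
This study is theoretical and reports no experiments. Table \ref{tab} compares the guarantees.
For $\xi\le1/2$ and $\Lambda\le m$, every $T$ satisfying \eqref{eq:old} also satisfies the condition of Theorem \ref{thm:kappa}, constants included.
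For $\xi>1/2$ the problem needs no evaluations.

\begin{table}[h]
\centering
\caption{Number of evaluations divided by $n^2/\delta^2$, for fixed $\sigma$, $\sigma_0$ and $h$, without logarithms. In every row the bound of \cite{iit} is at least $\kappa_Tm^2/\xi^4$. The lower bounds are worst-case over the row.}\label{tab}
\begin{tabular}{l||c|c}\hline\hline
Setting & Upper bound & Lower bound\\ \hline
Any $\mathcal A$, $h=0$ & $m^2$ & $m^2$\\
Any $\mathcal A$, $h\ne0$ & $m^{3/2}$ & $m^{3/2}$ if $\xi\le m^{-1/2}$\\
Transport ball, $h=0$ & $\min\{m^2,m/\xi\}$ & $\min\{m^2,m/\xi\}$\\
Transport ball, $h\ne0$ & $\min\{m^{3/2},m/\xi\}$ & $\min\{m^{3/2},m/\xi\}$\\
Any $\mathcal A$, Gaussian kernel on a fixed region & $\kappa_T$ & not studied\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusion}
We determined the worst-case number of evaluations for LSE of the DRPTR measure, up to powers of $\log|\Omega|$ and one evaluation per point.
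This covers exact identification with arbitrary candidate sets, and identification with a tolerance for transport balls.
Optimality is over these classes, and a particular kernel or ball may be easier.
For arbitrary $\mathcal A$, fixed $h\ne0$ and $\xi\gg m^{-1/2}$, the gap between $m/\xi$ and $m^{3/2}$ remains open.

\appendix
\section*{Appendix}
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:acc}}
For $-1\le j\le J$, let $b_j=2^{1-j}\beta_j^{1/2}$, where $\beta_{-1}$ is given by the same formula as the other $\beta_j$. Note that $b_{-1}\ge1$.
When the sampling of stage $j$ ends, every active point has an interval of length at most $\sigma_0b_j$.
We begin with a summation bound.

\begin{lemma}\label{lem:sum}
We have $\sum_{j=0}^J4^{j-J-1}b_{j-1}\le\sqrt3\,b_J$.
\end{lemma}
\begin{proof}
Put $i=J-j+1\ge1$. Then $\beta_{j-1}=\beta+2i\log4\le(1+i)\beta$, so $b_{j-1}\le2^i\sqrt{1+i}\,b_J$.
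By Jensen's inequality, $\sum_{i\ge1}2^{-i}\sqrt{1+i}\le(1+\sum_{i\ge1}i2^{-i})^{1/2}=\sqrt3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acc}]
Fix $\x$. For $0\le j\le J$, let $\mathcal I_j$ be the event that stage $j$ is run for $\x$.
Let $\mathcal I_{J+1}$ be the event that stage $J$ is run and neither stopping test succeeds in it.
Let $\mathcal B_j\subset\mathcal I_j$ be the event that, when the sampling of stage $j$ ends, the value of some active point lies outside its interval.
Put $\mathcal B=\bigcup_j\mathcal B_j$.
The event $\mathcal I_j$ and the active set are determined by the data.
Conditioning on the data at the end of the stage and using $2\Phi(-y)\le e^{-y^2/2}$, we obtain
\begin{equation}\label{eq:Bj}
\PP(\mathcal B_j)\le me^{-\beta_j/2}\PP(\mathcal I_j)=4^{j-J-1}\PP(\mathcal I_j).
\end{equation}

Consider the event $\mathcal I_j\setminus\mathcal B$ with $j\ge1$, and put $s=\sigma_0b_{j-1}$.
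All declarations are correct.
A point still active after stage $j-1$ has $l_t\le h<u_t$, and hence $h-s<f(\x,\w)\le h+s$.
At that time, therefore,
$$
\{\w\mid f(\x,\w)\le h-s\}\subset B\subset A\cup B\subset\{\w\mid f(\x,\w)\le h+s\}.
$$
Both tests failed, so $F(\x;h-s)\ge\Psi(B)>\alpha+\xi$ and $F(\x;h+s)\le\Psi(A\cup B)\le\alpha-\xi$.
Thus $\mathcal E_s(\x)$ occurs, and
\begin{equation}\label{eq:Ij}
\PP(\mathcal I_j\setminus\mathcal B)\le\Lambda b_{j-1}\qquad(0\le j\le J+1).
\end{equation}
The case $j=0$ holds because $\Lambda b_{-1}\ge1$.
Combining \eqref{eq:Bj}, \eqref{eq:Ij} and Lemma \ref{lem:sum} gives
$$
\PP(\mathcal B)\le\sum_{j=0}^J4^{j-J-1}\big(\Lambda b_{j-1}+\PP(\mathcal B)\big)\le\sqrt3\,\Lambda b_J+\tfrac13\PP(\mathcal B),
$$
so $\PP(\mathcal B)\le3\Lambda b_J$.
By \eqref{eq:Ij} and \eqref{eq:J}, $\PP(\mathcal B\cup\mathcal I_{J+1})\le4\Lambda b_J\le\delta/(2n)$.
Outside this event, a test succeeds at a time when $\Psi(A\cup B)\le F(\x)\le\Psi(B)$, which gives the conclusion for $\x$.
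A union bound over $\mathcal X$ completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{thm:conv} and \ref{thm:kappa}}
Both proofs use $2^J\le32\beta^{1/2}n\Lambda/\delta$, which follows from \eqref{eq:J}.

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Let $\mathcal C_j(\x,\w)$ be the event that stage $j$ is run for $\x$ and $\w$ is active at its start.
A point is evaluated in stage $j$ only if its posterior variance exceeds $4^{-j}\sigma_0^2$.
It has then been evaluated fewer than $4^j\sigma^2/\sigma_0^2$ times before.
Applying this to the last evaluation of each point gives
$$
\tau\le nm+D,\qquad D=\frac{\sigma^2}{\sigma_0^2}\sum_{\x,\w}\sum_{j=0}^J4^j\,\1[\mathcal C_j(\x,\w)].
$$
Let $j\ge1$. The event $\mathcal C_j(\x,\w)$ is determined by the data at the end of stage $j-1$.
On this event, the interval of $(\x,\w)$ at that time contains $h$, has length at most $\sigma_0b_{j-1}$, and has posterior probability at least $3/4$.
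The prior density of $f(\x,\w)$ is at most $1/(\sqrt{2\pi}\sigma_0)$, so
$$
\PP(\mathcal C_j(\x,\w))\le\tfrac43\,\PP(|f(\x,\w)-h|\le\sigma_0b_{j-1})\le\tfrac43\sqrt{2/\pi}\;b_{j-1}.
$$
The resulting bound also holds for $j=0$, where its right-hand side exceeds $1$.
Since $\frac43\sqrt{6/\pi}<2$, Lemma \ref{lem:sum} yields
$$
\sum_{j=0}^J4^j\,\PP(\mathcal C_j(\x,\w))\le2\cdot4^{J+1}b_J=16\beta^{1/2}2^J\le512\beta n\Lambda/\delta.
$$
Hence $\EE[D]\le1024\log(4m)\,\sigma^2n^2m\Lambda/(\sigma_0^2\delta)$, which is the first claim.
Markov's inequality for $D$ gives $\PP(\tau>T)\le\delta/2$.
The cutoff has no effect when $\tau\le T$, so the second claim follows from Theorem \ref{thm:acc}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
When the prior variances are at most $1$, every sequence of inputs satisfies $\sum_{t=1}^T\sigma_{t-1}^2(\x_t,\w_t)\le C_1\kappa_T$ \cite[Lemma 5.3 and the proof of Lemma 5.4]{srinivas}.
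Each point selected by the algorithm has posterior variance above $4^{-J}\sigma_0^2$.
If $\tau\ge T$, then $T<4^JC_1\kappa_T/\sigma_0^2\le1024\beta C_1\kappa_Tn^2\Lambda^2/(\sigma_0^2\delta^2)$, contrary to the assumption.
\end{proof}

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:lower0}}
We use the chain rule for the Kullback--Leibler (KL) divergence, as in \cite{kaufmann}.
Fix a method with a bounded number of evaluations and two functions $f,f'$.
The divergence between the two laws of the data is
\begin{equation}\label{eq:kl}
\frac1{2\sigma^2}\sum_{\x,\w}\EE_f[\text{number of evaluations at }(\x,\w)]\,(f(\x,\w)-f'(\x,\w))^2.
\end{equation}
By Pinsker's inequality, if two laws have divergence at most $1/2$, then the two error probabilities of any test between them sum to at least $1/2$.
We also use the Mills ratio bound $\phi(z)/\Phi(-z)\le z+1$ for $z\ge0$.

The first step is to show that finding one failure among $M$ points is expensive.

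\begin{lemma}\label{lem:min}
Let $Z_1,\ldots,Z_M$ be independent standard normal variables, and let $z$ satisfy $1/(4M)\le\Phi(-z)\le1/(2M)$.
A method makes at most $T$ adaptive observations of the form $aZ_i+\mathcal N(0,\sigma^2)$, where it chooses $i$ and $a$ with $|a|\le\bar a$.
There is an absolute constant $c'>0$ such that, if $T\le c'M\sigma^2/(\bar a^2\log(4M))$, the method misjudges whether $\min_iZ_i>-z$ with probability at least $1/16$.
\end{lemma}
\begin{proof}
Put $q=\Phi(-z)$.
The event that no $Z_i$ is at most $-z$ has probability $(1-q)^M\ge1/2$.
The event that exactly one is has probability $Mq(1-q)^{M-1}\ge1/8$.
Let $P_0$ be the law of the data given the first event.
Let $P_i$ be the law given that $i$ is the only index with $Z_i\le-z$.

Couple the two conditional priors by replacing $Z_i$ with an independent normal variable $Z'$ conditioned on $Z'\le-z$.
Let $N_i$ be the number of observations of $Z_i$, and let $\EE_0$ denote expectation given the first event.
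Joint convexity of the divergence and \eqref{eq:kl} give
$$
\sum_i\mathrm{KL}(P_0\|P_i)\le\frac{\bar a^2}{2\sigma^2}\EE_0\Big[\sum_iN_i(Z_i-Z')^2\Big]
\le\frac{\bar a^2T}{\sigma^2}\Big(\EE_0\big[\max_iZ_i^2\big]+\EE[Z'^2]\Big).
$$
We have $\EE_0[\max_iZ_i^2]\le2\EE[\max_iZ_i^2]=O(\log(4M))$.
Also $\EE[Z'^2]=1+z\phi(z)/\Phi(-z)=O(\log(4M))$, because $0\le z\le\sqrt{2\log(4M)}$.
For small $c'$, convexity now gives $\mathrm{KL}(P_0\|M^{-1}\sum_iP_i)\le1/2$.
The error probability is therefore at least $\frac18\cdot\frac12$.
\end{proof}

The instance for Theorem \ref{thm:lower} has $2K$ clusters, each of which poses the problem of Lemma \ref{lem:min} when its values are near $h$.
As a latent variable moves, the clusters start and stop passing in turn, so their total mass stays almost constant and each one can decide the label.
When $h\ne0$, this balance is disturbed by a term that depends on a random scale.
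The remaining points cancel that term, and their sampling error limits $K$ to about $\sqrt m/|h|$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Dividing $f$, $h$, $\sigma$ and $\sigma_0$ by a common factor, we may assume $\sigma_0^2=1/2$. Then $|h|\le h_0$.
Below, $C$ and $c_1$ denote positive constants that depend only on $h_0$, and $C$ may change from line to line. Put
$$
\ell=\sqrt{2\log m},\quad K=\max\{2,\lfloor c_0\Lambda_\ast/\ell\rfloor\},\quad M=\lfloor m/(8K)\rfloor,\quad N=m-2-2KM,
$$
where $c_0\in(0,1/8]$ is chosen in Step 4.
Then $\ell\ge2$, $K\le m/8$, $M\ge m/(16K)$ and $N\ge m/2$.
Let $r>0$ be a number, chosen in Step 5, with
\begin{equation}\label{eq:r}
2\ell Kr\le1.
\end{equation}

\emph{Step 1: the prior.}
The functions $f(\x,\cdot)$ are independent copies of the following vector.
Let $U_1,U_2,Z_1,\ldots,Z_M,Y_1,\ldots,Y_N$ be independent standard normal variables.
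Let $\chi=1$ if $h\ge0$ and $\chi=-1$ otherwise.
The set $\Omega$ is divided into three kinds of \emph{cells}.
\begin{itemize}
\item There are $2K$ \emph{clusters} $(\pm,j)$, $1\le j\le K$, with $M$ points each. With $t_j=j/K-1/2$, the $i$th point of $(\pm,j)$ has the value
$$\frac{\pm(U_2-t_jU_1)+rZ_i}{1\pm\chi t_j}.$$
\item There are $N$ single \emph{calibration points}. With $a_i=i\ell/N$, the $i$th has the value $(Y_i-\chi a_iU_1)/(1+a_i)$.
\item There are two single \emph{padding points}, with the values $U_1$ and $-U_1$.
\end{itemize}
This is a centered Gaussian vector with variances in $[1/2,9]=[\sigma_0^2,18\sigma_0^2]$.

Put $V=U_1+|h|$ and $Z_{\min}=\min_iZ_i$.
Clearing the denominators shows that all points of $(\pm,j)$ pass if and only if $\pm(U_2-t_jV)+rZ_{\min}>h$.
Likewise, the $i$th calibration point passes if and only if $Y_i>\chi(a_iV+|h|)$.

Let $I=\int_{|h|}^\infty\Phi(-y)\,dy$, so that $1/I\le C$.
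Set $\lambda=2K|h|\ell/(NI)$ if $K>2$, and $\lambda=0$ if $K=2$.
Define the nondecreasing function
$$
G(y)=\#\{(\pm,j)\mid\pm(U_2-t_jV)+ry>h\}+\lambda\,\#\{\text{passing calibration points}\}.
$$
It does not depend on $Z_1,\ldots,Z_M$, and it takes values in $[0,W]$, where $W=2K+\lambda N$.

\emph{Step 2: a cluster at the threshold.}
Define $z_0\in[0,\ell]$ by $\Phi(-z_0)=1/(2M)$, and let $\mathcal Z=[z_0,z_0+1/(4\ell)]$.
On $\mathcal Z$ we have $z+1\le2\ell$, so the Mills ratio bound gives $\Phi(-z)\ge e^{-1/2}/(2M)$.
Thus every $z\in\mathcal Z$ satisfies the hypothesis of Lemma \ref{lem:min}, and $Krz\le1$ by \eqref{eq:r}.

Let $V_0=8(h_0+1)$, and let $\mathcal U$ be the event that $V\in[V_0,V_0+1]$ and
$$
U_2=h+t_jV+rz\quad\text{for some integer }j\in[K/4,3K/4]\text{ and some }z\in\mathcal Z.
$$
There are at least $K/3$ such $j$.
For fixed $V$ the corresponding intervals of $U_2$ are disjoint, since $r/(4\ell)<1/K$. In particular $j$ and $z$ are unique.
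The event is a subset of $[-C,C]^2$ in the $(U_1,U_2)$-plane with area at least $Kr/(12\ell)$. Hence
\begin{equation}\label{eq:U}
\PP(\mathcal U)\ge Kr/(C\ell).
\end{equation}
On $\mathcal U$ the first padding point passes and the second fails.

At $y=-z$, cluster $(+,i)$ is counted in $G$ if and only if $i<j$.
Cluster $(-,i)$ is counted if and only if $i>j+2K(h+rz)/V$.
The last number lies in $[0,K]$, because $|2(h+rz)/V|\le1/4$.
The number of clusters counted in $G(-z)$ is therefore
\begin{equation}\label{eq:count}
K-1-\lfloor2K(h+rz)/V\rfloor,\quad\text{which is within $2$ of }K-2Kh/V.
\end{equation}
Cluster $(+,j)$ is counted exactly when $y>-z$. Consequently,
\begin{equation}\label{eq:jump}
G(y)\le G(-z)\ \text{ for }y\le-z,\qquad G(y)\ge G(-z)+1\ \text{ for }y>-z.
\end{equation}

\emph{Step 3: calibration.}
Put $G_0=K+\lambda N\1[\chi=-1]$.
We claim that, given any $(U_1,U_2)\in\mathcal U$,
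\begin{equation}\label{eq:cal}
|G(-z)-G_0|\le C\quad\text{with probability at least }1/2.
\end{equation}
For $K=2$ this follows from \eqref{eq:count}.
Let $K>2$. Then $K|h|\le\sqrt m/\ell$, and so $\lambda\le C/\sqrt m$.
The number of passing calibration points is $N\1[\chi=-1]+\chi S$, where $S$ is a sum of independent Bernoulli variables with means $\Phi(-a_iV-|h|)$.
The function $a\mapsto\Phi(-aV-|h|)$ is decreasing, is at most $1/2$, and has integral $I/V$ over $[0,\infty)$.
Comparing the sum with the integral gives
$$
0\le\frac{NI}{\ell V}-\EE[S]\le\frac12+\frac N\ell\int_\ell^\infty\Phi(-a)\,da\le1,
$$
where the last step uses $e^{-\ell^2/2}=1/m$.
Thus $\lambda\chi\EE[S]$ is within $\lambda$ of $2Kh/V$, which cancels the term $-2Kh/V$ in \eqref{eq:count}.
Moreover, $\mathrm{Var}(\lambda S)\le\lambda^2\EE[S]\le2\lambda K|h|\le C$.
Chebyshev's inequality proves \eqref{eq:cal}.

Cover $[G_0-C,G_0+C]$ by a bounded number of intervals of length $1/2$.
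By \eqref{eq:U} and \eqref{eq:cal}, there is a nonrandom $\theta$ such that the event
$$
\mathcal H=\mathcal U\cap\{\theta-3/4\le G(-z)\le\theta-1/4\}
$$
has probability at least $c_1Kr/\ell$.
By \eqref{eq:jump}, $0\le G(-z)\le W-1$ on $\mathcal U$, so $0<\theta<W$.

\emph{Step 4: the Wasserstein ball.}
Let $\omega=\min\{\alpha,1-\alpha\}/W$ and $\epsilon=\omega/8$.
If $K=2$, then $W=4$. Otherwise $W\le CK\ell$, so $W\xi\le Cc_0$.
Choosing $c_0$ and $c$ small enough in terms of $\alpha$ and $h_0$, we have $\xi<\epsilon$.

Let $p^\ast$ give mass $\omega$ to each cluster and $\omega\lambda$ to each calibration point.
Let it give masses $\alpha-\omega\theta$ and $1-\alpha-\omega(W-\theta)$ to the first and second padding points.
These masses are nonnegative and sum to $1$.
Place $\Omega$ in $\mathbb R$ so that each cell has diameter below $\epsilon$ and different cells are at distance at least $1$.
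Let $\mathcal A$ be the $1$-Wasserstein ball of radius $\epsilon$ around $p^\ast$.

On $\mathcal U$, the cells without a failing point have total $p^\ast$-mass $\alpha+\omega(G(Z_{\min})-\theta)$.
The mass of every other cell can be moved to a failing point of that cell at total cost below $\epsilon$.
Conversely, a coupling of cost below $\epsilon$ moves mass less than $\epsilon$ between cells. Hence
$$
-\epsilon\le F(\x)-\alpha-\omega(G(Z_{\min})-\theta)\le0.
$$
On $\mathcal H$, it follows from \eqref{eq:jump} that $F(\x)>\alpha+\xi$ if $Z_{\min}>-z$, and $F(\x)<\alpha-\xi$ otherwise.
To have loss at most $\xi$ at such a design, a method must therefore decide correctly whether $Z_{\min}>-z$.

\emph{Step 5: conclusion.}
Take $r=64\delta\ell/(c_1nK)$.
For small $c$, the assumption on $\delta$ implies \eqref{eq:r} and $64\delta\le1$.
By independence, $\mathcal H$ occurs for some design with probability at least $1-e^{-64\delta}\ge32\delta$.

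Reveal to the method the variables $U_1,U_2,Y_1,\ldots,Y_N$ of all designs.
They determine the first design for which $\mathcal H$ occurs, if there is one.
Reveal also the variables $Z_i$ of all other designs.
The variables $Z_i$ of the selected design are still independent and standard normal.
Each evaluation is now a known constant plus an observation as in Lemma \ref{lem:min}, with $\bar a=2r$.
If $T\le c'M\sigma^2/(4r^2\log(4M))$, the loss exceeds $\xi$ with probability at least $32\delta/16>\delta$.
Since $\log(4M)\le\ell^2$, a $(\xi,\delta)$-accurate method must have
$$
T>\frac{c'M\sigma^2}{4r^2\ell^2}\ge\frac{\sigma^2n^2mK}{C\delta^2\ell^4}.
$$
Finally, $K\ge c_0\Lambda_\ast/(2\ell)$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower0}]
Write $m=2K+1$ and $\Omega=\mathbb Z/m\mathbb Z$.
Let ${\bm e}_w\in\mathbb R^2$ be the unit vector at angle $2\pi w/m$.
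Put $f(\x,w)=\sigma_0\langle{\bm U}_{\x},{\bm e}_w\rangle$, where the ${\bm U}_{\x}$ are independent standard normal vectors in $\mathbb R^2$.
Let $\mathcal A$ be the convex hull of the uniform distributions on the pairs $\{w,w+K\}$.

Because $m$ is odd, the lines ${\bm e}_w^\perp$ are distinct and cut the plane into $2m$ equal sectors.
In each sector the failing points form a cyclic interval of $K$ or $K+1$ elements.
Crossing a line changes exactly one sign, so the two sizes alternate.
An interval of $K+1$ elements contains a pair $\{w,w+K\}$, and an interval of $K$ elements does not.
Thus $F(\x)$ alternates between $0$ and $1/2$, and adjacent sectors require opposite answers.

Let $r=40\delta/(nm)$, and let $\mathcal D$ be the event that some ${\bm U}_{\x}$ is within distance $r$ of one of the lines.
The angle between ${\bm U}_{\x}$ and the nearest line is uniform on $[0,\pi/(2m)]$ and independent of $\|{\bm U}_{\x}\|$.
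It is enough that this angle is at most $r/2$ and $\|{\bm U}_{\x}\|\le2$, which has probability $(1-e^{-2})mr/\pi\ge mr/4$.
Hence $\PP(\mathcal D)\ge1-e^{-10\delta}\ge5\delta$.

On $\mathcal D$, reflect the first such ${\bm U}_{\x}$ in its nearest line.
The reflection preserves the family of lines, so this is a measure-preserving involution of $\mathcal D$, up to a null set.
It reverses the required answer at $\x$ and changes each value of $f$ by at most $2r\sigma_0$.
If $T\le\sigma^2/(4r^2\sigma_0^2)$, then \eqref{eq:kl} is at most $1/2$ for each pair of instances, so their error probabilities sum to at least $1/2$.
The overall error probability is then at least $\PP(\mathcal D)/4>\delta$.
Substituting $r$ proves the theorem.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:general}, \ref{lem:transport} and \ref{lem:rkhs}}
Fix $\x$. Since $F(\x;\cdot)$ is nonincreasing and $\xi\ge0$,
\begin{equation}\label{eq:diff}
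\PP(\mathcal E_s(\x))\le\PP(F(\x;h-s)>\alpha)-\PP(F(\x;h+s)>\alpha).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:general}]
On $\mathcal E_s(\x)$, some $f(\x,\w)$ lies in $(h-s,h+s]$. This has probability at most $2ms/(\sqrt{2\pi}\sigma_0)\le ms/\sigma_0$.

Now let $h\ne0$. We must show $\PP(\mathcal E_s(\x))\le2s\sqrt m/|h|$, which is trivial for $s>|h|/2$.
For $s\le|h|/2$, put $a=(h-s)/(h+s)>0$.
Then $f(\x,\w)\le h+s$ if and only if $af(\x,\w)\le h-s$.
So the right-hand side of \eqref{eq:diff} is at most the total variation distance between the laws of $f(\x,\cdot)$ and $af(\x,\cdot)$.
These laws are the images of $\mathcal N(0,{\bm I}_m)$ and $\mathcal N(0,a^2{\bm I}_m)$ under the same linear map.

The density $p_v$ of $\mathcal N(0,e^{2v}{\bm I}_m)$ satisfies $\partial_vp_v({\bm y})=(e^{-2v}\|{\bm y}\|^2-m)p_v({\bm y})$.
A chi-squared variable with $m$ degrees of freedom has variance $2m$, so $\|\partial_vp_v\|_1\le\sqrt{2m}$.
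The total variation distance is thus at most $\sqrt{m/2}\,|\log a|$.
With $u=s/|h|\le1/2$, convexity gives $|\log a|=\log\frac{1+u}{1-u}\le2u\log3$.
The claim follows from $\sqrt2\log3<2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}]
We use Nazarov's inequality \cite{nazarov}, \cite[Theorem 1]{cck}.
For a centered Gaussian vector in $\mathbb R^d$ with all variances at least $\sigma_0^2$, the maximum coordinate lies in a given interval of length $b$ with probability at most $b(2+\sqrt{2\log d})/\sigma_0$.
By symmetry, the same holds for the minimum.

Let $c(\w,S)=\min_{\w'\in S}c(\w,\w')$, with $c(\w,\emptyset)=\infty$.
Mixing with $p^\ast$ shows that the open and closed balls give the same $\Psi$.
Linear programming duality, with multiplier $1/\rho$ for the cost constraint (see \cite{blanchet}), gives $1-\Psi(S)=\inf_{\rho>0}Q_\rho(S)$, where
$$
Q_\rho(S)=\frac\epsilon\rho+\sum_{\w}p^\ast(\w)\max\Big\{0,1-\frac{c(\w,S)}\rho\Big\}
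=\frac\epsilon\rho+\frac1\rho\int_0^\rho p^\ast(\{\w\mid c(\w,S)\le t\})\,dt.
$$
The second term is nondecreasing in $\rho$. Put
$$
S_\pm=\{\w\mid f(\x,\w)\le h\pm s\},\qquad \Delta(t)=p^\ast(\{\w\mid c(\w,S_+)\le t<c(\w,S_-)\}).
$$

On $\mathcal E_s(\x)$, some $\rho$ satisfies $Q_\rho(S_-)<1-\alpha-\xi$, and necessarily $\rho>\epsilon$.
Replacing $\rho$ by $\min\{\rho,\epsilon/\xi\}$ increases $Q_\rho(S_-)$ by at most $\xi$.
We obtain $\rho\in[\epsilon,\epsilon/\xi]$ with $Q_\rho(S_-)<1-\alpha$.
On the other hand, $Q_\rho(S_+)\ge1-\Psi(S_+)\ge1-\alpha+\xi$. Therefore
\begin{equation}\label{eq:int}
\xi<Q_\rho(S_+)-Q_\rho(S_-)=\frac1\rho\int_0^\rho\Delta(t)\,dt\le\int_0^{\epsilon/\xi}\frac{\Delta(t)}{\max\{t,\epsilon\}}\,dt.
\end{equation}
For fixed $\w$ and $t$, the event $c(\w,S_+)\le t<c(\w,S_-)$ says that the minimum of $f(\x,\w')$ over the nonrandom set $\{\w'\mid c(\w,\w')\le t\}$ lies in $(h-s,h+s]$.
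Nazarov's inequality gives $\EE[\Delta(t)]\le2s(2+\sqrt{2\log m})/\sigma_0$.
Also $\int_0^{\epsilon/\xi}dt/\max\{t,\epsilon\}=1+\log(1/\xi)$.
Markov's inequality applied to the last integral in \eqref{eq:int} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rkhs}]
Since $g(\x,\cdot)\ge1$, the inequality $f(\x,\w)+2sg(\x,\w)\le h+s$ implies $f(\x,\w)\le h-s$.
Hence, if $F(\x;h-s)>\alpha$ holds for $f$, then $F(\x;h+s)>\alpha$ holds for $f+2sg$.
The right-hand side of \eqref{eq:diff} is therefore at most the total variation distance between the laws of $f+2sg$ and $f$.
Their KL divergence is half the squared norm of $2sg$, which is at most $2s^2R^2$.
Pinsker's inequality bounds the distance by $sR$.
\end{proof}

\end{document}
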